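# Sharp lower bounds for approximating multiple eigenvalues in the inverse eigenvalue problem for beaded strings

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Cayley transform method for inverse eigenvalue problems with multiple eigenvalues was recently applied to recover the masses of a beaded string. Such a string has only simple eigenvalues, so a multiple eigenvalue can at best be approximated. We determine how well. For $n$ beads at fixed positions with arbitrary positive masses, we give an exact formula for the infimum of $(\lambda_j-\lambda_i)/(\lambda_j+\lambda_i)$, $i<j$, and compare it with any threshold in $O(jn^2)$ arithmetic operations. The infimum vanishes exactly when $j<2i$. For equally spaced beads and fixed $j\ge 2i$, we find its leading term as $n\to\infty$. For fixed positions and mass ratios at most $\Gamma$, the infimum has exact order $\Gamma^{-\lfloor (i-1)/(j-i)\rfloor}$. One ingredient is a sharp extension of Hopf's inequality to the whole spectrum of a nonsingular totally nonnegative matrix with positive entries. For the two string examples of Ma, Li and Zhang, with the data as printed, the eigenvalue error of every method exceeds $5500$ and $2000$, respectively.

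**Keywords:** inverse eigenvalue problems; multiple eigenvalues; beaded string; Hopf inequality; optimal diagonal scaling

**Mathematics Subject Classification:** 15A18, 15A42, 15B48, 65F18

## 1. Introduction

Given real symmetric matrices $A_0,\dots,A_n$ of order $n$ and numbers $\lambda_1^*\le\dots\le\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for $\mathbf c\in\mathbb R^n$ such that $A(\mathbf c)=A_0+\sum_p c_pA_p$ has these eigenvalues. Cayley transform methods update $\mathbf c$ together with an orthogonal matrix $P$, and monitor the left side of Weyl's inequality

$$\|P^TA(\mathbf c)P-\Lambda^*\|\ \ge\ \max_l|\lambda_l(A(\mathbf c))-\lambda_l^*|,\qquad \Lambda^*=\operatorname{diag}(\lambda_l^*). \tag{1.1}$$

A standard application is the taut string carrying $n$ beads [1–3]. For equally spaced beads, $A(\mathbf c)=L^T\operatorname{diag}(\mathbf c)L$, where $LL^T=\operatorname{tridiag}(-1,2,-1)$ and, in suitable units, $m_p=1/c_p$ is the mass of the $p$th bead.

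Quadratically convergent methods for the IEP with multiple eigenvalues were analyzed by Friedland, Nocedal and Overton [4] and by Shen, Li and Jin [5, 6]. Cubically convergent two-step methods were proposed by Wang and Shen [7] and by Ma, Li and Zhang [8]. The physical application in [8] is a beaded string with a prescribed double eigenvalue. However, the eigenvalues $\lambda_1<\dots<\lambda_n$ of a string are simple [2]. The accuracy attainable in this application is therefore limited, whatever the method, by

$$\theta_{ij}=\inf_{m_1,\dots,m_n>0}\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i},\qquad 1\le i<j\le n. \tag{1.2}$$

Indeed, since all masses can be rescaled, $\theta_{ij}$ is the infimum of the relative errors with which $\lambda_i,\dots,\lambda_j$ can match one prescribed positive value.

Two cases of (1.2) are classical. The theorem of Forsythe and Straus [9] on optimal diagonal scaling gives $\theta_{1n}$, and Hopf's inequality for positive matrices [10, 11] gives $\theta_{12}$. Extremal eigenvalue ratios of continuous strings with bounded density were studied by Keller [12] and by Mahar and Willner [13]. See [14, 15] for ratio bounds under sign or shape conditions on the coefficients. Lower bounds for a single gap of a Schrödinger operator are given in [16], and the structure of tridiagonal matrices with close eigenvalues is described in [17]. To our knowledge, (1.2) has not been determined for general $i$ and $j$.

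In this paper, motivated by the examples in [8], we determine $\theta_{ij}$ for all indices and all bead positions. It vanishes exactly when $j<2i$. For equally spaced beads and $k=\lfloor j/i\rfloor\ge2$, we prove

$$\frac{\lambda_j}{\lambda_i}\ge\coth^2\frac{\operatorname{arccosh}n}{2(k-1)}, \tag{1.3}$$

and, for fixed $i,j$ and $n\to\infty$,

$$\theta_{ij}=(2+o(1))\Big(\frac{j+1-ik}{2n}\Big)^{1/(k-1)}. \tag{1.4}$$

For fixed positions we also find the sharp rate at which the gap can close as the mass ratio grows. The proof of (1.3) uses a sharp inequality for the whole spectrum of a nonsingular totally nonnegative matrix with positive entries, which contains Hopf's inequality for this class. These results limit the string application in [8]. They do not concern its convergence theorem, which presupposes a solution.

Section 2 collects notation and preliminary lemmas. Section 3 presents a clamping method for producing close eigenvalues. Section 4 proves that it is optimal and derives the explicit bounds. Examples are treated in Section 5, and Section 6 concludes.

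## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $T_k$ for the Chebyshev polynomial of degree $k$, and $\nu(H)$ for the number of negative eigenvalues of a symmetric matrix $H$. A matrix is *totally nonnegative* if all its minors are nonnegative. A *Jacobi matrix* is a symmetric tridiagonal matrix with negative subdiagonal entries.

### 2.1. Strings and clamps

Fix sites $X=\{x_1<\dots<x_n\}\subset(0,\ell)$, and put $x_0=0$, $x_{n+1}=\ell$ and $b_p=1/(x_{p+1}-x_p)$. Equal spacing means $x_p=p$ and $\ell=n+1$. The stiffness matrix $K$ is the positive definite Jacobi matrix with

$$K_{pp}=b_{p-1}+b_p,\qquad K_{p,p+1}=-b_p.$$

Its inverse is given by

$$(K^{-1})_{pq}=x_p(\ell-x_q)/\ell,\qquad p\le q. \tag{2.1}$$

The eigenvalues of the string are those of $K\mathbf u=\lambda M\mathbf u$, where $M=\operatorname{diag}(m_p)$. We identify $\mathbf u$ with its piecewise linear interpolant vanishing at $0$ and $\ell$. The equation then says that the slope drops by $\lambda m_pu_p$ at $x_p$. If $\mathbf u^TM\mathbf u=1$, then

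$$\partial\lambda/\partial m_p=-\lambda u_p^2. \tag{2.2}$$

Let $B\subset X$ be a set of beads, and let $Z\subset(0,\ell)$ be a finite set of *clamps*, which need not be sites. The clamps cut the string into *pieces*, each of which is a string with fixed ends. Let $K_{B,Z}$ be the principal submatrix, indexed by $B\setminus Z$, of the stiffness matrix for the sites $B\cup Z$. It is the direct sum of the stiffness matrices of the pieces.

By (2.1), removing a site amounts to taking a Schur complement of the stiffness matrix. Hence a new clamp outside $B$ adds to $K_{B,Z}$ a positive semidefinite matrix of rank at most one.

With $D$ the diagonal part of $K_{B,Z}$, define

$$\theta(B,Z)=\|I-D^{-1/2}K_{B,Z}D^{-1/2}\|, \tag{2.3}$$

and put $\theta(B,Z)=0$ if $B\subset Z$. This is the largest of the corresponding numbers for the pieces. The matrix inside the norm is nonnegative and tridiagonal with zero diagonal, so its spectrum is symmetric about zero. Thus the pencil $(K_{B,Z},D)$ has extreme eigenvalues $1\pm\theta(B,Z)$, and $\theta(B,Z)<1$.

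### 2.2. Preliminary results

**Lemma 2.1.** [2] *(a) A nonsingular totally nonnegative matrix with positive entries has simple positive eigenvalues. They are strictly interlaced by the eigenvalues of the matrix obtained by deleting the first row and column, and likewise for the last.*

*(b) The inverse of a positive definite Jacobi matrix is totally nonnegative and has positive entries.*

*(c) The $l$th eigenvector of a string has exactly $l-1$ sign changes.*

The first assertion of the next lemma is due to Forsythe and Straus [9].

**Lemma 2.2.** *For any positive masses on $B\setminus Z\neq\emptyset$, the extreme eigenvalues of the clamped string satisfy*
$$\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\ge\theta(B,Z).$$
*Moreover, $\theta(B',Z)\le\theta(B,Z)$ whenever $B'\subset B$.*

*Proof.* Write $\theta=\theta(B,Z)$, and take an eigenvector of $(K_{B,Z},D)$ for $1-\theta$. Changing every second sign gives an eigenvector for $1+\theta$. For any diagonal mass matrix, the Rayleigh quotients of these two vectors have ratio $(1+\theta)/(1-\theta)$. This proves the first assertion.

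Deleting beads while keeping the other masses in $D$ replaces $D^{1/2}K_{B,Z}^{-1}D^{1/2}$ by a principal submatrix. This does not increase the ratio of the extreme eigenvalues, so the second assertion follows from the first. □

**Lemma 2.3.** *The ordered eigenvalues extend continuously to masses in $[0,\infty]^n$, with values in $[0,\infty]$. Each infinite mass contributes an eigenvalue $0$, and each zero mass an eigenvalue $\infty$. The other eigenvalues are those of the string in which infinite masses are replaced by clamps and zero masses are removed.*

*Proof.* Put $S=\operatorname{diag}((1+m_p)^{-1/2})$. The numbers $\lambda_l/(1+\lambda_l)$ are the eigenvalues of the pencil $(SKS,\ SKS+I-S^2)$. Both matrices are continuous on $[0,\infty]^n$, and the second is positive definite there. An infinite mass makes a row and a column of $SKS$ vanish, and zero masses are eliminated by a Schur complement. □

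**Lemma 2.4.** *Let $k\ge2$, $\eta>0$ and $\ell=1+\cosh((k-1)\eta)$. There is a set $B\subset(0,\ell)$ of $k$ sites, with first site $1$ and last site $\ell-1$, such that $\theta(B,\emptyset)=1/\cosh\eta$. For fixed $k$ and integer $\ell\to\infty$, there are sets $B$ of $k$ integer sites with*
$$\theta(B,\emptyset)=(2+o(1))(2\ell)^{-1/(k-1)}.$$

*Proof.* Put $f_p=\cosh((p-1)\eta)$, $g_p=\cosh((k-p)\eta)$ and $x_p=\ell f_p/(f_p+g_p)$. Let $\tilde K$ be the positive definite Jacobi matrix with subdiagonal entries $-1$ and diagonal part $\tilde D=\cosh\eta\cdot\operatorname{diag}(1,2,\dots,2,1)$.

The vector $\tilde K\mathbf f$ vanishes except in its last entry, and $\tilde K\mathbf g$ except in its first. Hence $(\tilde K^{-1})_{pq}$ is a fixed positive multiple of $f_pg_q$ for $p\le q$. By (2.1), $K=\Delta\tilde K\Delta$ with $\Delta$ positive and diagonal. Such a congruence does not change (2.3). The nonnegative matrix $I-\tilde D^{-1}\tilde K$ has all row sums equal to $1/\cosh\eta$, which proves the first assertion.

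From one site to the next, $x_p/(\ell-x_p)=f_p/g_p$ grows by a factor of at least $\cosh^2\eta$. This factor is at most $(1+x_{p+1}-x_p)^2$, because all sites lie in $[1,\ell-1]$. So the gaps between beads tend to infinity with $\ell$. Rounding the sites to integers therefore changes every gap, and every entry of the nonnegative matrix in (2.3), by a factor $1+o(1)$. Finally, $e^{(k-1)\eta}\sim2\ell$. □

## 3. The clamping method

We first show how clamps produce close eigenvalues. Let $|B|=j$, $|Z|\le i-1$ and $t=|B\cap Z|$. Put the masses $D$ on $B\setminus Z$, infinite masses on $B\cap Z$, and zero masses on $X\setminus B$.

By Lemma 2.3, $\lambda_{t+1},\dots,\lambda_j$ are the eigenvalues of $(K_{B,B\cap Z},D)$. The matrix $K_{B,Z}-K_{B,B\cap Z}$ is positive semidefinite of rank at most $i-1-t$. Interlacing gives
$$1-\theta(B,Z)\le\lambda_i\le\lambda_j\le1+\theta(B,Z).$$
Approximating by positive finite masses, we obtain

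$$\theta_{ij}\le\theta(B,Z). \tag{3.1}$$

Next, fix $0<\vartheta<1$. We seek the least number of clamps for which some $B$ with $|B|=j$ satisfies $\theta(B,Z)\le\vartheta$. This inequality means that $K_{B,Z}-(1-\vartheta)D$ is positive semidefinite. Equivalently, in Gaussian elimination from the left, all pivots of each piece are positive, except that the last may be zero.

The pivot at a bead has the form $y+\vartheta/h$, where $h$ is the distance to the next bead, clamp or end, and $y$ depends only on what lies to the left. At the left end and at a clamped bead, put $y=\infty$. The *state* at a bead is $(N,y)$, where $N$ counts the clamps up to and including its position. A state is *better* if it has smaller $N$, or the same $N$ and larger $y$.

Let the next bead be at distance $h$. If $hy+\vartheta>0$, no clamp is needed, and one elimination step gives the next state. Otherwise a clamp is required at a distance $a\le-\vartheta/y$. With one such clamp the next value of $y$ is $\vartheta/(h-a)$, which is largest for $a=-\vartheta/y$. The best next state is thus

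$$F_h(N,y)=\begin{cases}\Big(N,\ \dfrac{\vartheta}{h}-\dfrac1{h(hy+\vartheta)}\Big),&hy+\vartheta>0,\\[3mm] \Big(N+1,\ \dfrac{\vartheta}{h+\vartheta/y}\Big),&hy+\vartheta\le0,\end{cases}$$

where $\vartheta/0=\infty$.

The map $F_h$ preserves the order of states. Indeed, as $y$ decreases from $\infty$ to $-\vartheta/h$, the image moves monotonically from $(N,\vartheta/h)$ towards $(N,-\infty)$. As $y$ decreases further, it moves from $(N+1,\infty)$ towards $(N+1,\vartheta/h)=F_h(N+1,\infty)$. Only the best state for each site and each number of beads need therefore be kept, and the following algorithm returns the least number of clamps.

**Algorithm I: The clamping method**

**Step 1.** Given $X$, $\ell$, $j$ and $\vartheta$, set $V_1(p)=F_{x_p}(0,\infty)$ for $1\le p\le n$.

**Step 2.** For $q=1,\dots,j-1$ and $q<p\le n$, let $V_{q+1}(p)$ be the best of the states $F_{x_p-x_r}(V_q(r))$, $q\le r<p$.

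**Step 3.** For $j\le p\le n$, write $V_j(p)=(N,y)$. Set $N_p=N$ if $(\ell-x_p)y+\vartheta\ge0$, and $N_p=N+1$ otherwise. Return $\min_pN_p$.

**Remark 3.1.** Algorithm I uses $O(jn^2)$ arithmetic operations and comparisons. Tracing back its choices gives $B$, $Z$ and the masses.

**Remark 3.2.** The inverse of any positive definite Jacobi matrix has entries $f_pg_q$ for $p\le q$, with $f_p,g_p>0$ and $f_p/g_p$ increasing [2]. It is diagonally congruent to (2.1) with $\ell=1$ and $x_p=f_p/(f_p+g_p)$. So Theorem 4.2 below solves the optimal diagonal scaling problem for the ratio of any two eigenvalues of any such matrix.

## 4. Lower bound analysis

We begin with an inequality that does not require symmetry. For $0<\lambda_1<\dots<\lambda_n$, put

$$w_l=\prod_{q\ne l}\frac{\lambda_q}{|\lambda_q-\lambda_l|}.$$

The numbers $(-1)^{l-1}w_l$ are the values at zero of the Lagrange basis polynomials, so

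$$\sum_l(-1)^{l-1}w_l=1. \tag{4.1}$$

**Theorem 4.1.** *Let $A=(a_{pq})$ be a nonsingular totally nonnegative matrix of order $n\ge2$ with positive entries, and let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $A^{-1}$. Then*

$$\sum_{l=1}^nw_l\ \le\ \omega:=\sqrt{\frac{a_{11}a_{nn}}{a_{1n}a_{n1}}}. \tag{4.2}$$

*For every choice of $0<\lambda_1<\dots<\lambda_n$, equality holds for some such $A$.*

*Proof.* Write $A=\sum_l\lambda_l^{-1}E_l$, where the spectral projectors $E_l$ have rank one. The entry $(E_l)_{11}$ is a residue of $\det(zI-A')/\det(zI-A)$, where $A'$ is $A$ without its first row and column. It is positive by the interlacing in Lemma 2.1(a). Likewise $(E_l)_{nn}>0$.

Consider the polynomial
$$\varphi(z)=\det(I-zA)\,[A(I-zA)^{-1}]_{1n}.$$
By Cramer's rule, $z\varphi(z)$ is the minor of $zA-I$ with rows $1,\dots,n-1$ and columns $2,\dots,n$. The terms $-1$ lie on the subdiagonal of this minor, where the cofactor sign is also $-1$. Expanding with respect to them gives

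$$\varphi(z)=\sum_{U\subset\{2,\dots,n-1\}}z^{|U|}\det A[\{1\}\cup U,\ U\cup\{n\}]\ \ge\ a_{1n}\qquad(z\ge0).$$

On the other hand, the spectral decomposition gives
$$\lambda_l^{-1}(E_l)_{1n}=(-1)^{l-1}w_l\,\varphi(\lambda_l).$$
The same argument applies to $A^T$. Since $E_l$ has rank one,
$$\lambda_l^{-2}(E_l)_{11}(E_l)_{nn}=\lambda_l^{-2}(E_l)_{1n}(E_l)_{n1}\ge w_l^2a_{1n}a_{n1}.$$
The Cauchy–Schwarz inequality now yields
$$\sqrt{a_{11}a_{nn}}\ge\sum_l\lambda_l^{-1}\sqrt{(E_l)_{11}(E_l)_{nn}}\ge\sqrt{a_{1n}a_{n1}}\sum_lw_l.$$

Any $n$ distinct real numbers form the spectrum of a Jacobi matrix $H$ that is invariant under reversal of the coordinates [18]. Take $A=H^{-1}$, which is admissible by Lemma 2.1(b). Then $(E_l)_{11}=(E_l)_{nn}$. Also $\varphi$ is constant, because the corner entry of $(H-zI)^{-1}$ is a constant divided by $\det(H-zI)$. So all the inequalities above are equalities. □

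**Corollary 4.1.** *Under the same assumptions, for $2\le k\le n$,*

$$T_{k-1}\Big(\frac{\lambda_k+\lambda_1}{\lambda_k-\lambda_1}\Big)\le\omega. \tag{4.3}$$

*For each $k\ge2$ and $\omega>1$, equality is attained by a matrix of order $k$.*

*Proof.* Interpolate $T_{k-1}((\lambda_k+\lambda_1-2z)/(\lambda_k-\lambda_1))$ at $\lambda_1,\dots,\lambda_k$, where its modulus is at most one, and evaluate at zero. The left side of (4.3) is then at most
$$\sum_{l\le k}\ \prod_{q\le k,\ q\neq l}\frac{\lambda_q}{|\lambda_q-\lambda_l|}\le\sum_{l\le k}w_l\le\omega.$$
For a string we take $A=K^{-1}M$, and (2.1) gives

$$\omega^2=\frac{\ell-x_1}{x_1}\cdot\frac{x_n}{\ell-x_n}, \tag{4.4}$$

whatever the masses. The string in Lemma 2.4 has $\omega=\cosh((k-1)\eta)$, and it gives equality when $M=D$. □

The case $k=2$ of (4.3) is Hopf's inequality for this class of matrices. For Jacobi matrices, the residue calculation above is familiar from inverse spectral theory [18], and the use of Chebyshev polynomials is related to the decay estimates in [19].

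To treat arbitrary indices, we compare the squares of two eigenvectors, as in [12, 13]. The main step is the following perturbation, which improves a stationary configuration to second order.

**Lemma 4.1.** *Let a string with positive finite masses have eigenvectors $\mathbf u,\mathbf v$ for $\lambda_i<\lambda_j$, with $|u_p|=|v_p|\ne0$ for all $p$. If $j<n$, then there are positive masses with the same $\lambda_i$ and a smaller $\lambda_j$.*

*Proof.* By Lemma 2.1(c), $v_pv_{p+1}>0$ for some $p$. Put $r=v_{p+1}/v_p$.

Let $(\lambda,\mathbf y)$ be either of the two eigenpairs, and write $y_{p+1}/y_p=\sigma r$ with $\sigma=\pm1$. For small $\varepsilon>0$, multiply $y_{p+1},\dots,y_n$ by $1-\sigma\lambda\varepsilon$. Only rows $p$ and $p+1$ of the eigenvalue equation are disturbed. They are restored, with the same $\lambda$, by the new masses

$$\tilde m_p=m_p+b_pr\varepsilon,\qquad \tilde m_{p+1}=m_{p+1}-\frac{b_p\varepsilon}{r(1-\sigma\lambda\varepsilon)}.$$

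Since the eigenvalues are simple, $\lambda$ keeps its index.

We thus obtain two strings, the first with unchanged $\lambda_i$ and the second with unchanged $\lambda_j$. They differ only at bead $p+1$. For the first, $\sigma\lambda=\pm\lambda_i$, and for the second, $\sigma\lambda=\lambda_j$. Hence the first is strictly heavier at that bead. By (2.2) and $v_{p+1}\ne0$, its $j$th eigenvalue is strictly smaller. □

We can now prove that the clamping method is optimal.

**Theorem 4.2.** *For arbitrary sites and $1\le i<j\le n$,*

$$\theta_{ij}=\min\{\theta(B,Z):\ B\subset X,\ |B|=j,\ Z\subset(0,\ell),\ |Z|\le i-1\}. \tag{4.5}$$

*Thus, for $0<\vartheta<1$, we have $\theta_{ij}\le\vartheta$ if and only if Algorithm I returns at most $i-1$. Moreover, $\theta_{ij}=0$ if and only if $j<2i$.*

*Proof.* We use induction on $n$, there being nothing to prove for $n=1$. By Lemma 2.3, $\lambda_j$ attains a finite minimum $R$ on the compact set of masses in $[0,\infty]^n$ with $\lambda_i=1$. Put $\vartheta=(R-1)/(R+1)$. Rescaling the masses shows that $\vartheta\le\theta_{ij}$. By (3.1), it suffices to find an admissible pair with $\theta(B,Z)\le\vartheta$.

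*Case 1: some minimizer has a zero or an infinite mass.* Remove the zero masses and replace the infinite ones, say $t$ in number, by clamps. Each resulting piece $\mathcal P$ has fewer than $n$ beads. Suppose it has $a_{\mathcal P}$ eigenvalues below $1$ and $e_{\mathcal P}$ eigenvalues not exceeding $R$. Then
$$t+\sum_{\mathcal P}a_{\mathcal P}\le i-1,\qquad t+\sum_{\mathcal P}e_{\mathcal P}\ge j.$$

In each piece we can choose $e_{\mathcal P}$ beads and at most $a_{\mathcal P}$ clamps for which (2.3) is at most $\vartheta$. If $e_{\mathcal P}\ge a_{\mathcal P}+2$, this follows from the induction hypothesis, because the eigenvalues of the piece with indices $a_{\mathcal P}+1$ and $e_{\mathcal P}$ lie in $[1,R]$. Otherwise, choose any $e_{\mathcal P}$ beads and clamp $a_{\mathcal P}$ of them, leaving at most one free.

Combine these choices, and include the $t$ sites of infinite mass in both $B$ and $Z$. Then $|B|\ge j$, $|Z|\le i-1$ and $\theta(B,Z)\le\vartheta$. Surplus beads can be deleted by Lemma 2.2.

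*Case 2: all minimizers have positive finite masses.* Take one, and let $\mathbf u,\mathbf v$ be its $M$-normalized eigenvectors for $\lambda_i,\lambda_j$. It minimizes the scale-invariant function $\log(\lambda_j/\lambda_i)$, so (2.2) gives $u_p^2=v_p^2$ for all $p$.

Suppose that $u_p=v_p=0$ for some $p$. As $m_p$ decreases to zero, both eigenpairs persist, and by simplicity they keep their indices. This gives a minimizer with a zero mass, which is excluded. So no entry vanishes, and Lemma 4.1 forces $j=n$. In particular, $\mathbf v$ alternates in sign.

Let $B=X$, and let $Z$ consist of the $i-1$ zeros of $\mathbf u$ in $(0,\ell)$. On an interval between two beads that contains such a zero, both eigenvectors change sign, so $\mathbf v=\pm\mathbf u$ there. Hence both vanish on $Z$ and restrict to eigenvectors of each piece. On a piece, $\mathbf u$ has constant sign and $\mathbf v$ alternates, so the extreme eigenvalues of that piece are $1$ and $R$. Lemma 2.2 gives $\theta(B,Z)\le\vartheta$. This proves (4.5).

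Finally, $\theta(B,Z)=0$ exactly when each piece has at most one bead. In that case $j\le2|Z|+1\le2i-1$. Conversely, if $j\le 2i-1$, clamping every second one of $j$ beads uses $\lfloor j/2\rfloor\le i-1$ clamps. □

We next combine the two theorems.

**Lemma 4.2.** *Let $\theta=\theta(B,Z)$, and suppose that a piece of length $\ell'$ contains $k\ge2$ beads of $B$ at distance at least $e>0$ from both its ends. Then $\theta>0$ and*
$$\ell'\ge e\,\tau_k,\qquad\text{where }\tau_k=1+T_{k-1}(1/\theta).$$

*Proof.* Keep only these $k$ beads. By Lemma 2.2, the value $\theta'$ of (2.3) for this piece satisfies $0<\theta'\le\theta$. Apply Corollary 4.1 with the masses $D$. By (4.4),
$$T_{k-1}(1/\theta)\le T_{k-1}(1/\theta')\le(\ell'-e)/e.\qquad\square$$

**Theorem 4.3.** *Let the beads be equally spaced, let $2i\le j\le n$, and put $k=\lfloor j/i\rfloor$ and $s=j+1-ik$. Then $T_{k-1}(1/\theta_{ij})\le n$, that is, (1.3) holds for all positive masses. For fixed $i,j$ and $n\to\infty$,*
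$$\theta_{ij}=(2+o(1))\Big(\frac{s}{2n}\Big)^{1/(k-1)}.$$

*Proof.* Take an optimal pair in (4.5), and define $\tau_k$ with $\theta=\theta_{ij}>0$. List the ends and the clamps as $0=z_0\le\dots\le z_i=n+1$, repeating an end if necessary. Let $\beta$ be the piecewise linear function that sends $0$ to $0$, the $q$th bead of $B$ to $q$, and $n+1$ to $j+1$. Its slopes are at most one.

*The explicit bound.* Let $g_p$ be the point of $[0,1]$ nearest to $\beta(z_p)-pk$. Then $g_0=0$ and $g_i=1$. If $e=g_p-g_{p-1}>0$, we have
$$\beta(z_{p-1})\le(p-1)k+1-e,\qquad\beta(z_p)\ge pk+e.$$
So the beads numbered $(p-1)k+1,\dots,pk$ lie in the $p$th piece, at distance at least $e$ from its ends. Lemma 4.2 gives $z_p-z_{p-1}\ge(g_p-g_{p-1})\tau_k$, an inequality that is trivial when $e\le0$. Summing over $p$ yields $n+1\ge\tau_k$, as required.

*The asymptotic upper bound.* Note that $1\le s\le i$, and fix $\alpha$ with $(k-2)/(k-1)<\alpha<1$. Use $i-1$ clamped beads to cut the string into $i-s$ short pieces of length $\lfloor n^\alpha\rfloor$ and $s$ long pieces of integer lengths $(1+o(1))n/s$. Place $k$ beads in each long piece and $k-1$ in each short piece. Use the integer sites of Lemma 2.4, or any site if the piece has a single bead. The total number of beads is
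$$sk+(i-s)(k-1)+i-1=j.$$
The value (2.3) is $(2+o(1))(s/(2n))^{1/(k-1)}$ for the long pieces and $o(n^{-1/(k-1)})$ for the short ones. Now apply (3.1). In particular $\theta_{ij}\to0$, and so $\tau_{k+1}/\tau_k\to\infty$.

*The asymptotic lower bound.* Since $\tau_k\sim\frac12(2/\theta_{ij})^{k-1}$, it remains to show that $\liminf(n+1)/\tau_k\ge s$. Suppose instead that, along a subsequence, $(n+1)/\tau_k\to\gamma<s$ and $\beta(z_p)\to\beta_p$ for each $p$.

No open interval $(\beta_{p-1},\beta_p)$ contains $k+1$ integers. Otherwise Lemma 4.2 would give $n+1\ge e\tau_{k+1}$ with a fixed $e>0$.

If $e_p=\beta_p-\beta_{p-1}-k$ is positive, the interval therefore contains exactly $k$ integers. The distances from its two ends to the first and last of these integers are at most $1$ and have sum $1+e_p$. Both are thus at least $e_p$, and Lemma 4.2 gives $z_p-z_{p-1}\ge(e_p-o(1))\tau_k$. Summing yields $\gamma\ge\sum_pe_p=s$, a contradiction. □

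For $j<2i$ the gap can be closed only in the limit of unbounded mass ratios. Let $\theta_{ij}(\Gamma)$ denote the infimum (1.2) under the restriction $\max_p m_p\le\Gamma\min_p m_p$.

**Theorem 4.4.** *Fix the length, the sites and $1\le i<j\le n$, and put $d=\lfloor(i-1)/(j-i)\rfloor$. There are constants $C_1,C_2>0$, depending on these data, such that*
$$C_1\Gamma^{-d}\le\theta_{ij}(\Gamma)\le C_2\Gamma^{-d}\qquad(\Gamma\ge1).$$

*Proof.* Below, $C$ denotes constants depending only on the fixed data. We use the fact that $K^{-1/2}(K-M)K^{-1/2}$ has the eigenvalues $1-1/\lambda_l$.

*Lower bound.* Scale the masses so that $\lambda_i=1$ and $\lambda_j=1+\varepsilon$. We may assume $\varepsilon\le1$. Call a site *heavy* if $m_p>\|K\|$. By the min–max principle there are at most $i-1$ heavy sites. Consequently all masses are at most $\Gamma\|K\|$.

On the span of the eigenvectors for $\lambda_i,\dots,\lambda_j$, we have $\|(K-M)\mathbf y\|\le\varepsilon\|K\|\|\mathbf y\|$. Choose $\xi\in(\varepsilon\|K\|,2\varepsilon\|K\|)$ so that $H=K-M+\xi I$ has nonzero leading principal minors. Then $H$ has at least $j-i+1$ eigenvalues in $(0,\delta)$, where $\delta=3\varepsilon\|K\|$. Gaussian elimination gives
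$$H=\sum_{p=1}^n\pi_p\mathbf g_p\mathbf g_p^T,$$
where the vectors $\mathbf g_p$ are independent and $\mathbf g_p$ is supported on $\{p,p+1\}\cap\{1,\dots,n\}$.

Mark every $(d+1)$th heavy site. Since $(d+1)(j-i)>i-1$, there are at most $j-i-1$ marks. Split the sum into consecutive groups, starting a new group at each mark. This writes $H$ as a sum of at most $j-i$ Jacobi matrices $H_a$, each supported on an interval of sites. On its interval, $H_a$ agrees with $H$ except possibly in the first and last diagonal entries. At most $d$ interior sites of the interval are heavy.

Counting the negative $\pi_p$ gives $\nu(H)=\sum_a\nu(H_a)$. Let $I_a$ be the identity on the interval of $H_a$. Then $H-\delta I\succeq\sum_a(H_a-\delta I_a)$, and $\nu$ is subadditive. Therefore
$$j-i+1\le\nu(H-\delta I)-\nu(H)\le\sum_a\big[\nu(H_a-\delta I_a)-\nu(H_a)\big].$$

So some $H_a$, as a matrix on its interval, has two eigenvalues in $[0,\delta)$. Their eigenvectors span a unit vector $\mathbf y$ with first entry zero, and $\|H_a\mathbf y\|\le\delta$. The first row bounds the second entry of $\mathbf y$ by $C\delta$. Each interior row gives
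$$b_p|y_{p+1}|\le\delta+|H_{pp}||y_p|+b_{p-1}|y_{p-1}|.$$
Here $|H_{pp}|\le C\Gamma$ at heavy sites and $|H_{pp}|\le C$ elsewhere. Hence $1=\|\mathbf y\|\le C\Gamma^d\delta$, which proves the lower bound.

*Upper bound.* If $d=0$ or $\Gamma$ is bounded, equal masses suffice. Otherwise let
$$U=\{j-(d+1)q:\ 0\le q\le j-i\}\subset\{1,\dots,j\}.$$
Give the other $i-1$ sites in $\{1,\dots,j\}$ a large mass $\Gamma'$, and give the sites beyond $j$ the mass $\mu=\lambda_{\min}(K)/2$.

Let $\Sigma$ be the Schur complement of $K-M$ on $U$. Consecutive sites of $U$ are separated by $d$ masses $\Gamma'$. The corner entry of the inverse of that tridiagonal block is $O(\Gamma'^{-d})$ by Cramer's rule. So the off-diagonal entries of $\Sigma$ are $O(\Gamma'^{-d})$.

Choose the masses on $U$ to make the diagonal of $\Sigma$ vanish. For large $\Gamma'$ they lie in $[\mu/2,2\|K\|]$. Indeed, before these masses are subtracted, eliminating the sites beyond $j$ leaves diagonal entries in $[\mu,\|K\|]$ on $U$, and eliminating the masses $\Gamma'$ changes them by $O(1/\Gamma')$.

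The vectors $\mathbf y$ for which $(K-M)\mathbf y$ vanishes outside $U$ form a space of dimension $j-i+1$. On it, $\|(K-M)\mathbf y\|\le C\Gamma'^{-d}\|\mathbf y\|$. Thus $j-i+1$ eigenvalues of the string equal $1+O(\Gamma'^{-d})$. The min–max principle gives $\lambda_{i-1}\le\|K\|/\Gamma'$ and, if $j<n$, $\lambda_{j+1}\ge2$. So these eigenvalues are $\lambda_i,\dots,\lambda_j$. Taking $\Gamma'=\mu\Gamma/2$ completes the proof. □

## 5. Numerical examples

All beads in this section are equally spaced, and the numbers can be checked by hand. By (4.4), $\omega=n$. Combining (4.1) and (4.2) gives

$$\sum_{l\text{ odd}}w_l\le\frac{n+1}2,\qquad\sum_{l\text{ even}}w_l\le\frac{n-1}2. \tag{5.1}$$

If $L^T\operatorname{diag}(\mathbf c)L$ has positive eigenvalues, then $\mathbf c>0$ by the law of inertia. The bounds in Examples 5.2 and 5.3 therefore hold for all real $\mathbf c$.

**Example 5.1.** For $n=4$, formula (4.5) gives the following values.

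| $(i,j)$ | $(1,2)$ | $(1,3)$ | $(1,4)$ | $(2,3)$ | $(2,4)$ | $(3,4)$ |
|---|---|---|---|---|---|---|
| $\theta_{ij}$ | $1/4$ | $2/3$ | $\cos(\pi/5)$ | $0$ | $1/\sqrt6$ | $0$ |
| $B$ | $\{1,4\}$ | $\{1,2,4\}$ | $X$ | $\{1,2,3\}$ | $X$ | $X$ |
| $Z$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $\{2\}$ | $\{5/2\}$ | $\{2,4\}$ |

The value $\theta_{24}$ is attained by the masses $(2,3,3,2)$. A clamp at a site gives at best $1/2$, so clamps between the sites are needed in (4.5).

**Example 5.2.** Example 5.3 of [8] prescribes, after sorting,
$$\boldsymbol\lambda^*=(15041.90,\ 15041.90,\ 42344.26,\ 88328.78).$$
Suppose that every eigenvalue is matched to within $5500$. Then $\lambda_1\ge9541.90$, and
$$w_1\ge\frac{20541.90}{11000}\cdot\frac{47844.26}{38302.36}\cdot\frac{93828.78}{84286.88}>2.56.$$
This contradicts the bound $5/2$ in (5.1). By (1.1), the residual exceeds $5500$ for every $\mathbf c$ and every orthogonal $P$. The masses listed in [8] have eigenvalues of approximately $15042$, $42344$, $88329$ and $156885$.

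**Example 5.3.** Example 5.4 of [8] prescribes
$$\boldsymbol\lambda^*=(9113.978,\ 30746.32,\ 83621.69,\ 148694.4,\ 148694.4,\ 193537.0).$$
Suppose that every eigenvalue is matched to within $2000$. Each factor of $w_l$ is smallest when its two eigenvalues are as far apart as allowed. Hence
$$w_2\ge0.277\cdot1.505\cdot1.235^2\cdot1.172>0.74,$$
$$w_4\ge0.0495\cdot0.235\cdot1.18\cdot37.6\cdot4.00>2.06.$$
Their sum exceeds the bound $5/2$ in (5.1), so the residual always exceeds $2000$.

Table 5 of [8] reports residuals below $10^{-20}$ for these two examples. Those values cannot be residuals for the spectra as printed.

## 6. Conclusions

We have determined how closely a beaded string with prescribed bead positions can approximate one multiple eigenvalue. The least relative error is given by (4.5) and can be computed by bisection with Algorithm I. An eigenvalue of multiplicity $t\ge2$ can be approached exactly when at least $t-1$ eigenvalues lie below it, and Theorem 4.4 gives the order of the mass ratio required. Otherwise there is a positive error that no method can remove, whose leading term for equal spacing and fixed indices is (1.4). When the whole spectrum is prescribed, (4.2) gives a further necessary condition. We have not determined the exact least error for that problem.

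## References

1. M. T. Chu, G. H. Golub, *Inverse eigenvalue problems: theory, algorithms, and applications*, Oxford University Press, 2005.
2. F. R. Gantmacher, M. G. Krein, *Oscillation matrices and kernels and small vibrations of mechanical systems*, revised ed., AMS Chelsea, 2002.
3. S. J. Cox, M. Embree, J. M. Hokanson, One can hear the composition of a string: experiments with an inverse eigenvalue problem, *SIAM Rev.*, **54** (2012), 157–178.
4. S. Friedland, J. Nocedal, M. L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **24** (1987), 634–667.
5. W. P. Shen, C. Li, X. Q. Jin, An inexact Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Inverse Problems*, **31** (2015), 085007.
6. W. P. Shen, C. Li, X. Q. Jin, An Ulm-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Numer. Math. Theor. Methods Appl.*, **9** (2016), 664–685.
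7. Y. Wang, W. Shen, An extended two-step method for inverse eigenvalue problems with multiple eigenvalues, *Numer. Math. Theor. Methods Appl.*, **16** (2023), 968–992.
8. W. Ma, Z. Li, Y. Zhang, A two-step Ulm-Chebyshev-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *AIMS Math.*, **9** (2024), 22986–23011.
9. G. E. Forsythe, E. G. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.*, **6** (1955), 340–345.
10. E. Hopf, An inequality for positive linear integral operators, *J. Math. Mech.*, **12** (1963), 683–692.
11. S. P. Eveson, R. D. Nussbaum, Applications of the Birkhoff–Hopf theorem to the spectral theory of positive linear operators, *Math. Proc. Cambridge Philos. Soc.*, **117** (1995), 491–512.
12. J. B. Keller, The minimum ratio of two eigenvalues, *SIAM J. Appl. Math.*, **31** (1976), 485–491.
13. T. J. Mahar, B. E. Willner, An extremal eigenvalue problem, *Comm. Pure Appl. Math.*, **29** (1976), 517–529.
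14. M. S. Ashbaugh, R. D. Benguria, Optimal bounds for ratios of eigenvalues of one-dimensional Schrödinger operators with Dirichlet boundary conditions and positive potentials, *Comm. Math. Phys.*, **124** (1989), 403–415.
15. J. Hedhly, Eigenvalue ratios for vibrating string equations with single-well densities, arXiv:2111.01728, 2021.
16. W. Kirsch, B. Simon, Universal lower bounds on eigenvalue splittings for one dimensional Schrödinger operators, *Comm. Math. Phys.*, **97** (1985), 453–460.
17. Q. Ye, On close eigenvalues of tridiagonal matrices, *Numer. Math.*, **70** (1995), 507–514.
18. C. de Boor, G. H. Golub, The numerically stable reconstruction of a Jacobi matrix from spectral data, *Linear Algebra Appl.*, **21** (1978), 245–260.
19. S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.*, **43** (1984), 491–499.
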